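\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\cL{\mathcal{L}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\ba{\mathbf{a}}
\def\bv{\mathbf{v}}
\def\dist{{\rm dist}}

\begin{document}

\title[Convex feasible sets and the Moment-SOS hierarchy]{On the rate of the Moment-SOS hierarchy for convex feasible sets with a nonconvex representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Moment-SOS hierarchy for minimizing a polynomial $f$ on a convex body $\K=\{\bx: g_j(\bx)\leq0,\ j=1,\ldots,m\}$, where $f$ is convex on $\K$ but the polynomials $g_j$ may fail to be convex. Assume that the representation is Archimedean and nondegenerate, i.e., no active constraint has a zero gradient. We prove that the relaxation of order $r$ has error $O(r^{-3})$, with no linear independence, curvature or second-order condition. The exponent $3$ is optimal, and the error can be at least of order $r^{-2}$ once convexity of $\K$, convexity of $f$ or nondegeneracy is removed. If $f$ and the $g_j$'s are convex the error is $O(r^{-4})$, which is optimal too. For planar convex bodies with such a representation we also determine the distance between $\K$ and its $r$-th relaxation. Either it decays faster than every power of $r$, or it has exact order $r^{-\kappa}$ for an odd integer $\kappa\geq3$. The alternative and $\kappa$ depend on $\K$ alone.
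\end{abstract}

\keywords{Convex optimization; Moment-SOS hierarchy; convergence rates}
\subjclass{90C25 90C22 90C23 14P10}

\maketitle

\section{Introduction}
Let $f,g_1,\ldots,g_m$ be real polynomials in $n$ variables, with $g_j\neq0$, and let
\begin{equation}
\label{pb}
f^*:=\inf\,\{f(\bx):\bx\in\K\},\qquad
\K:=\{\bx\in\R^n: g_j(\bx)\leq0,\ j=1,\ldots,m\}.
\end{equation}
We are interested in the case where the set $\K$ is convex although its defining polynomials need not be. Lasserre \cite{source} proved that for convex $f$ the Karush-Kuhn-Tucker (KKT) conditions still characterize the minimizers, provided that Slater's condition holds and no active constraint has a zero gradient. He also noted what is lost: the Lagrangian need not be convex, so the usual dual methods are no longer justified. He ended by asking which algorithms remain efficient for such problems.

For polynomial data, duality is restored by letting the multipliers be sums of squares (SOS). This is the Moment-SOS hierarchy \cite{las01}. For $r$ large, set
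\[Q_r:=\Big\{\sigma_0-\sum_{j=1}^m\sigma_jg_j\::\:\sigma_j\mbox{ SOS},\ \deg\sigma_0\leq 2r,\ \deg(\sigma_jg_j)\leq2r\Big\}.\]
Let $\cL_r$ be the set of linear functionals $L$ on polynomials of degree at most $2r$ with $L(1)=1$ and $L\geq0$ on $Q_r$. If $\K$ has an interior point, the uniform measure on a suitable small ball in $\K$ is strictly feasible, and semidefinite duality gives
\begin{equation}
\label{dual}
f_r:=\sup\,\{\gamma: f-\gamma\in Q_r\}=\inf\,\{L(f):L\in\cL_r\}.
\end{equation}
The $r$-th relaxation of $\K$ and its error are
\[\K_r:=\{L(\bx):L\in\cL_r\}\supseteq\K,\qquad e_r:=\sup_{\ba\in\K_r}\dist(\ba,\K),\]
where $L(\bx)=(L(x_1),\ldots,L(x_n))$.

Work on the convex case has concentrated on finite convergence. It holds for SOS-convex data, and under various strict convexity or curvature hypotheses; see Lasserre \cite{las09}, de Klerk and Laurent \cite{dkl}, Helton and Nie \cite{hn}, and Kriel and Schweighofer \cite{ks}. \DJ ura\v{s}inovi\'c and Lasserre \cite{dl} recently treated objectives that are certifiably convex only on $\K$, and asked about sets whose convexity is not visible in their description. For such sets one cannot expect exactness in general. Netzer, Plaumann and Schweighofer \cite{nps} showed that a non-exposed face forces $\K_r\neq\K$ for all $r$; see also Gouveia and Netzer \cite{gn}. So the question is how fast the hierarchy converges.

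Rates that make no use of convexity have improved quickly; see Baldi and Mourrain \cite{bm}, Heijmans-Kuryatnikova, Vera and Zuluaga \cite{hvz}, Gribling, de Klerk and Vera \cite{gkv}, Taveira Blomenhofer et al. \cite{many}, and Zhao and Gan \cite{zg}. By an example of Stengle \cite{stengle}, no bound that covers all representations can be better than $r^{-2}$.

Our aim is to show that the hypotheses of \cite{source} are what is needed to go beyond $r^{-2}$, and to find by how much. Under these hypotheses and the Archimedean condition, we prove that
\[f^*-f_r=O(r^{-3})\qquad\mbox{and}\qquad e_r=O(r^{-3})\]
whenever $f$ is convex on $\K$. For convex programs both bounds improve to $O(r^{-4})$ (Theorem \ref{main}). The active gradients may be linearly dependent, the boundary may be flat, and minimizers need not be unique. Both exponents are optimal, and removing convexity of $\K$, convexity of $f$ or nondegeneracy brings back the barrier $r^{-2}$ (Section \ref{lower}). For some sets the lower bound $e_r\geq c\,r^{-3}$ holds for {\it every} polynomial representation. For $n=2$ we find the exact exponent of $e_r$, and it is the same for all nondegenerate Archimedean representations of $\K$ (Theorem \ref{plane}).

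The idea is to write $L\in\cL_r$, up to an exponentially small error, as an average of functionals of fixed order concentrated at scale $1/r$. At that scale convexity of $\K$ controls the second-order terms of the constraints, and only cubic terms remain. Reweighting a functional by a square is an idea of Barak, Kelner and Steurer \cite{bks}. Squared kernels were used by Fang and Fawzi \cite{ff} and in \cite{gkv}. Our lower bounds rest on polynomial inequalities, as do those of \cite{stengle}.

\section{Main result}

We write $|\cdot|$ for the Euclidean norm, and $\|p\|$ for the sum of the absolute values of the coefficients of a polynomial or power series $p$. The latter norm is submultiplicative. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the data and on fixed parameters, but not on $r$ or on the functionals and points under consideration.

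\begin{assumption}
\label{ass}
The set $\K$ is convex and Slater's condition holds. For every $j$,
\begin{equation}
\label{nondeg}
\nabla g_j(\bx)\neq0\qquad\mbox{if }\bx\in\K\mbox{ and }g_j(\bx)=0 .
\end{equation}
Moreover $R^2-|\bx|^2\in Q_{r_0}$ for some $R>0$ and $r_0\geq1$.
\end{assumption}

The last requirement is the Archimedean condition. If $\K$ is compact, it can be enforced without affecting the others by adding a redundant ball constraint. After a dilation we take $R=1$.

A constraint that only touches $\K$ inherits no curvature from it, so we first discard such contacts. Let $S_j$ be the set of points $\by\in\partial\K$ near which $\K$ coincides with $\{g_j\leq0\}$, and let $\Gamma_j$ be its closure.

\begin{lem}
\label{normal}
Let Assumption \ref{ass} hold. If $\by\in\Gamma_j$ then $\nabla^2g_j(\by)$ is positive semidefinite on $\nabla g_j(\by)^\perp$. Every unit outer normal $\nu$ to $\K$ at a point $\by\in\partial\K$ can be written as
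\[\nu=\sum_{j:\,\by\in\Gamma_j}\lambda_j\nabla g_j(\by),\qquad 0\leq\lambda_j\leq C.\]
\end{lem}
\begin{proof}
The first claim holds on $S_j$ because $\K$ is convex, and on $\Gamma_j$ by continuity and (\ref{nondeg}).

Fix an interior point $\bx_0$ of $\K$. By \cite[Lemma 2.2]{source}, the gradient of an active constraint is an outer normal. Since $\K$ is compact and contains a ball around $\bx_0$, (\ref{nondeg}) gives
\begin{equation}
\label{mf}
\langle\nabla g_j(\by),\by-\bx_0\rangle\geq c\qquad\mbox{if }\by\in\K,\ g_j(\by)=0.
\end{equation}

Next, $\partial\K=\bigcup_j\Gamma_j$. Indeed, finitely many closed sets $\{g_j=0\}$ cover $\partial\K$. So every nonempty relatively open subset of $\partial\K$ contains a point with a neighborhood $U$ such that $\partial\K\cap U\subseteq\{g_j=0\}$ for some $j$. By (\ref{nondeg}) we may assume that $\{g_j<0\}\cap U$ is connected and dense in $\{g_j\leq0\}\cap U$. This set misses $\partial\K$, and it meets the interior of $\K$ by (\ref{mf}). Hence it lies in $\K$, and the point belongs to $S_j$.

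Now let $J:=\{j:\by\in\Gamma_j\}$, and let $\bv$ satisfy $\langle\nabla g_j(\by),\bv\rangle<0$ for all $j\in J$. Choose a ball $U$ around $\by$ on which these inequalities persist and which meets no $\Gamma_j$ with $j\notin J$. On a ray in direction $\bv$ issued from an interior point of $\K$ in $U$, we have $g_j<0$ for all $j\in J$ as long as we stay in $U$. So the ray does not meet $\partial\K$ inside $U$. Letting the starting point tend to $\by$, we get $\by+\theta\bv\in\K$ for small $\theta>0$, and therefore $\langle\nu,\bv\rangle\leq0$. Such vectors $\bv$ exist by (\ref{mf}), so they are dense in $\{\bv:\langle\nabla g_j(\by),\bv\rangle\leq0,\ j\in J\}$. Farkas' lemma gives the $\lambda_j$. Pairing with $\by-\bx_0$ and using (\ref{mf}) bounds them.
\end{proof}

We need some elementary bounds on functionals. If $L\in\cL_r$, then $L(|\bx|^{2i})\leq1$ for $i\leq r-r_0$, because $|\bx|^{2i-2}(1-|\bx|^2)\in Q_r$. With the Cauchy-Schwarz inequality this gives
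\begin{equation}
\label{norm}
|L(p)|\leq\|p\|\qquad\mbox{if }\deg p\leq2(r-r_0).
\end{equation}
Let $q\geq2r_0$ be a fixed even integer, at least as large as the degrees of the data. We measure the concentration of $\ell\in\cL_q$ around $\bz\in\R^n$ by
\[\rho(\ell,\bz):=\max_i\ \ell\big((x_i-z_i)^q\big)^{1/q}.\]
By a theorem of Hurwitz \cite{hurwitz}, $\frac1q\sum_{i=1}^qw_i^q\pm\prod_{i=1}^qw_i$ is SOS. Substitute the factors of $(\bx-\bz)^\alpha$ for $|\alpha|$ of the variables and a number $\lambda>\rho(\ell,\bz)$ for the others. Applying $\ell$ and letting $\lambda$ decrease, we obtain
\begin{equation}
\label{holder}
|\ell((\bx-\bz)^\alpha)|\leq\rho(\ell,\bz)^{|\alpha|}\qquad\mbox{for }|\alpha|\leq q.
\end{equation}
The binomial formula then gives $\rho(\ell,\by)\leq\rho(\ell,\bz)+|\by-\bz|$, and $\rho(\ell,0)\leq1$ by (\ref{norm}). Consequently, if $\by\in[-1,1]^n$ and $E$ is a polynomial of degree at most $q$ that vanishes to order $k$ at $\by$, then
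\begin{equation}
\label{rem}
|\ell(E)|\leq C\,\|E\|\,\rho(\ell,\by)^k.
\end{equation}

The next lemma turns an estimate at the fixed order $q$ into a rate of convergence. It uses only the Archimedean condition.

\begin{lem}[localization]
\label{local}
Let $1\leq k\leq q$, and let $F$ be a polynomial of degree at most $q$ with $\|F\|\leq B$. Suppose that
\[\ell(F)\geq-B\,\rho(\ell,\bz)^k\qquad\mbox{for all }\ell\in\cL_q,\ \bz\in\R^n.\]
Then $L(F)\geq-CB\,r^{-k}$ for all $L\in\cL_r$ and $r\geq r_1$, where $C$ and $r_1$ depend only on $n$, $q$ and $r_0$.
\end{lem}
\begin{proof}
Let $\psi(\mathbf{w}):=c_0\prod_i(\sin w_i/w_i)^q$, with $c_0>0$ chosen so that $\int_{\R^n}\psi^2=1$. Put $\delta:=32nq/r$ and $d:=\lfloor r/2\rfloor$. Take $r$ so large that $\delta\leq1$ and $d+q\leq r-r_0$. For $\bz\in\R^n$ define
\[\chi_\bz(\bx):=\delta^{-n/2}\psi\big((\bx-\bz)/\delta\big),\qquad N_\bz(\bx):=\sum_i(x_i-z_i)^q.\]
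For real $\bx$, and a constant $c_1$ depending only on $n$ and $q$,
\begin{equation}
\label{unity}
\int\chi_\bz(\bx)^2\,d\bz=1,\qquad\int\chi_\bz(\bx)^2N_\bz(\bx)\,d\bz=c_1\delta^q.
\end{equation}
For complex $w$ we have $|\sin w/w|\leq2e^{|{\rm Im}\,w|}/(1+|w|)$. So on the complex polydisc $|x_i|\leq4$ the entire function $\chi_\bz$ is bounded by
\[M_\bz:=C\delta^{-n/2}e^{4nq/\delta}\omega(\bz),\qquad\mbox{where }\ \omega(\bz):=\prod_i(1+|z_i|)^{-q}.\]
Let $P_\bz$ be the Taylor polynomial of $\chi_\bz$ of degree $d$ at the origin. Cauchy's estimates give $\|\chi_\bz\|\leq CM_\bz$ and $\|\chi_\bz-P_\bz\|\leq C2^{-d}M_\bz$. Since $e^{8nq/\delta}=e^{r/4}$,
\[\|\chi_\bz^2-P_\bz^2\|\leq C\,2^{-r/2}r^ne^{r/4}\omega(\bz)^2\leq Ce^{-r/20}\omega(\bz)^2.\]
The function $\omega(\bz)^2(1+\|N_\bz\|)$ is integrable. So the integrals in (\ref{unity}) converge in the norm $\|\cdot\|$, and (\ref{unity}) holds as a pair of identities between power series. Hence the polynomials $U:=\int P_\bz^2\,d\bz$ and $V:=\int P_\bz^2N_\bz\,d\bz$ satisfy
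\begin{equation}
\label{uv}
\|U-1\|+\|V-c_1\delta^q\|\leq Ce^{-r/20}.
\end{equation}

Let $L\in\cL_r$. If $L(P_\bz^2)>0$, then $\ell:=L(P_\bz^2\,\cdot\,)/L(P_\bz^2)$ belongs to $\cL_q$, and
\[\rho(\ell,\bz)^k\leq\delta^k+\delta^{k-q}\rho(\ell,\bz)^q\leq\delta^k+\delta^{k-q}\ell(N_\bz).\]
The hypothesis therefore yields
\[L(P_\bz^2F)\geq-B\big(\delta^kL(P_\bz^2)+\delta^{k-q}L(P_\bz^2N_\bz)\big).\]
This also holds if $L(P_\bz^2)=0$, since then all terms vanish by Cauchy-Schwarz. Integrating in $\bz$ gives $L(UF)\geq-B(\delta^kL(U)+\delta^{k-q}L(V))$. Now apply (\ref{norm}) and (\ref{uv}).
\end{proof}

Everything now depends on how well $\ell$ respects the tangent hyperplanes of $\K$. For $2\leq k\leq q$ consider the property
\begin{equation}
\label{hk}
\ell\big(\langle\nabla g_j(\by),\bx-\by\rangle\big)\leq C\rho(\ell,\by)^k\qquad\mbox{for all }j,\ \by\in\Gamma_j,\ \ell\in\cL_q.
\end{equation}

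\begin{lem}
\label{mean}
Let Assumption \ref{ass} and (\ref{hk}) hold. Let $\ell\in\cL_q$ and $\bz\in\R^n$, and let $\by$ be the point of $\K$ nearest to $\ell(\bx)$. Then
\[|\ell(\bx)-\by|\leq C\rho(\ell,\bz)^k\qquad\mbox{and}\qquad\rho(\ell,\by)\leq C\rho(\ell,\bz).\]
Moreover $e_r=O(r^{-k})$.
\end{lem}
\begin{proof}
Write $\ba:=\ell(\bx)\in[-1,1]^n$, $t:=|\ba-\by|$ and $\rho:=\rho(\ell,\bz)$. Since $t$ and $\rho(\ell,\by)$ are bounded, we may assume that $\rho$ is small. By (\ref{holder}) we have $|\ba-\bz|\leq C\rho$. Hence $\rho(\ell,\ba)\leq C\rho$ and $\rho(\ell,\by)\leq C\rho+t$.

Expanding $g_j$ at $\ba$ and using (\ref{rem}), we get $g_j(\ba)\leq\ell(g_j)+C\rho^2\leq C\rho^2$. By compactness, $t$ tends to $0$ with $\rho$, uniformly in $\ell$ and $\bz$. If $t>0$, apply Lemma \ref{normal} to $\nu=(\ba-\by)/t$:
\[t=\sum_{j:\,\by\in\Gamma_j}\lambda_j\,\ell\big(\langle\nabla g_j(\by),\bx-\by\rangle\big)\leq C\rho(\ell,\by)^k\leq C(\rho^k+t^k).\]
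As $k\geq2$ and $t$ is small, the last term is absorbed by the left-hand side. Both inequalities follow.

Finally, let $L\in\cL_r$ with $L(\bx)\notin\K$. Let $\by'$ be the point of $\K$ nearest to $L(\bx)$, and $\nu'$ the unit vector pointing from $\by'$ to $L(\bx)$. The affine function $F:=\langle\nu',\by'-\bx\rangle$ is nonnegative on $\K$. So for all $\ell$ and $\bz$,
\[\ell(F)=F(\ell(\bx))\geq-\dist(\ell(\bx),\K)\geq-C\rho(\ell,\bz)^k.\]
By Lemma \ref{local}, $|L(\bx)-\by'|=-L(F)\leq Cr^{-k}$.
\end{proof}

The last lemma is needed only for the exponent $4$. It is an elementary relative of the decomposition of Fefferman and Phong \cite{fp}; see also Zhu and Cartis \cite{zc} on regularized quartics. We write $\varphi_i$ for the homogeneous term of degree $i$ in the Taylor expansion of $\varphi$.

\begin{lem}
\label{cubic}
Let $\varphi\geq0$ be a smooth function on the ball $|\xi|\leq\tau$ of $\R^d$, with $\varphi(0)=0$ and with derivatives of order at most $4$ bounded by $B$. Then $\varphi_2+\varphi_3+C|\xi|^4$ is SOS, where $C$ depends only on $d$, $\tau$ and $B$.
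\end{lem}
\begin{proof}
After a rotation, $\varphi_2=\sum_i\lambda_i\xi_i^2$ with $C\geq\lambda_1\geq\cdots\geq\lambda_d\geq0$. Let $\xi$ be a unit vector with $\xi_1=\cdots=\xi_{i-1}=0$. From $\varphi(\pm\theta\xi)\geq0$ we get $|\varphi_3(\xi)|\leq\lambda_i/\theta+C\theta$ for $0<\theta\leq\tau$. Taking $\theta=c\sqrt{\lambda_i}$, or $\theta\to0$ if $\lambda_i=0$, gives $|\varphi_3(\xi)|\leq C\sqrt{\lambda_i}$.

So for $i\leq j\leq l$, the coefficient $b$ of $\xi_i\xi_j\xi_l$ in $\varphi_3$ satisfies $b^2\leq C\lambda_i$. Therefore $d^{-2}\lambda_i\xi_i^2+b\,\xi_i\xi_j\xi_l+C\xi_j^2\xi_l^2$ is SOS for $C$ large. Add these polynomials over all monomials.
\end{proof}

\begin{thm}
\label{main}
Let Assumption \ref{ass} hold and let the polynomial $f$ be convex on $\K$.

{\rm (a)} There is $C$ such that for all large $r$ and all $L\in\cL_r$, the point $\by\in\K$ nearest to $L(\bx)$ satisfies
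\[|L(\bx)-\by|\leq Cr^{-3}\qquad\mbox{and}\qquad f(\by)\leq L(f)+Cr^{-3}.\]
In particular $e_r=O(r^{-3})$ and $f^*-f_r=O(r^{-3})$.

{\rm (b)} Suppose also that $f$ is convex on a neighborhood of $\K$, and that for some $\tau>0$ and all $j$,
\begin{equation}
\label{side}
\langle\nabla g_j(\by),\bx-\by\rangle\leq0\qquad\mbox{if }\by\in\Gamma_j,\ g_j(\bx)\leq0,\ |\bx-\by|\leq\tau.
\end{equation}
Then {\rm (a)} holds with $r^{-4}$ in place of $r^{-3}$.
\end{thm}
\begin{proof}
Let $k=3$ in case (a) and $k=4$ in case (b). Take $q\geq4+\max_j\deg g_j$.

We first prove (\ref{hk}). Given $\by\in\Gamma_j$, use orthonormal coordinates $(\xi,u)\in\R^{n-1}\times\R$ centered at $\by$, with the $u$-axis in the direction of $-\nabla g_j(\by)$. By the implicit function theorem, near $\by$ we have
\begin{equation}
\label{graph}
u-\varphi(\xi)=-w(\xi,u)^2\,g_j,
\end{equation}
with $\varphi$ and $w>0$ analytic, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. By (\ref{nondeg}) and compactness, the size of the neighborhood and the bounds on the derivatives of $\varphi$ and $w$ can be chosen independently of $\by$. Let $W$ be the Taylor polynomial of $w$ of degree $2$ at $\by$. Then
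\[u=\varphi_2+\varphi_3-W^2g_j+E,\]
where $E$ is a polynomial of degree at most $q$, with bounded coefficients, that vanishes to order $4$ at $\by$. Since $-W^2g_j\in Q_q$, (\ref{rem}) gives
\[\ell(u)\geq\ell(\varphi_2+\varphi_3)-C\rho(\ell,\by)^4.\]
By Lemma \ref{normal} the quadratic form $\varphi_2$ is positive semidefinite, so $\ell(u)\geq-C\rho(\ell,\by)^3$. Under (\ref{side}) we have $\varphi\geq0$ on a ball of fixed radius, and Lemma \ref{cubic} gives $\ell(u)\geq-C\rho(\ell,\by)^4$. As $\langle\nabla g_j(\by),\bx-\by\rangle=-|\nabla g_j(\by)|\,u$, this proves (\ref{hk}). By Lemma \ref{mean}, $e_r=O(r^{-k})$.

We turn to the objective. For $\by'\in\K$ let
\[F:=f-f(\by')-\langle\nabla f(\by'),\bx-\by'\rangle.\]
Then $F\geq0$ on $\K$, and $\|F\|\leq C$ uniformly in $\by'$. Let $\ell\in\cL_q$, let $\by$ be the point of $\K$ nearest to $\ell(\bx)$, and expand $F$ at $\by$:
\[\ell(F)\geq F(\by)+\langle\nabla F(\by),\ell(\bx)-\by\rangle+\ell(F_2+F_3)-C\rho(\ell,\by)^4.\]
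The form $F_2$ is positive semidefinite, because $f$ is convex on $\K$ and $\K$ is the closure of its interior. So $\ell(F_2+F_3)\geq-C\rho(\ell,\by)^3$. In case (b), Lemma \ref{cubic} applied to $f-f(\by)-\langle\nabla f(\by),\bx-\by\rangle$ improves the exponent to $4$.

By Lemma \ref{mean} we conclude that $\ell(F)\geq-C\rho(\ell,\bz)^k$ for all $\bz$. By Lemma \ref{local}, $L(F)\geq-Cr^{-k}$ for all $L\in\cL_r$, uniformly in $\by'$. Choosing for $\by'$ the point of $\K$ nearest to $L(\bx)$, we get
\[L(f)\geq f(\by')-Ce_r-Cr^{-k}\geq f(\by')-Cr^{-k}.\]
The bound on $f^*-f_r$ follows from (\ref{dual}).
\end{proof}

Condition (\ref{side}) holds whenever each set $\{g_j\leq0\}$ is convex. Moreover, for convex $g_j$'s Slater's condition implies (\ref{nondeg}), as observed in \cite{source}. So part (b) covers every Archimedean convex polynomial program with a Slater point.

For a fixed problem as in (a), accuracy $\varepsilon$ is thus reached by one semidefinite program with $O(\varepsilon^{-n/3})$ variables. The first moments of its solution lie within $O(\varepsilon)$ of a feasible $O(\varepsilon)$-minimizer. The method needs neither a feasible point nor a certificate of convexity. Our constants depend on the problem, and we make no claim of polynomial complexity in $n$.

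\section{Lower bounds}
\label{lower}

In this section $\delta:=1/r$. Besides the inequalities of Bernstein and Markov, we use the following form of Chebyshev's growth estimate \cite[Chapter 5]{be}. If $p$ is a univariate polynomial of degree at most $4r$ and $0\leq\eta\leq\tau/2$, then
\begin{equation}
\label{cheb}
\max_{[-\eta,\eta]}|p|\leq e^{Cr\sqrt\eta}\,\max_{[\eta,\tau]}|p|,
\end{equation}
with $C$ depending only on $\tau$. We also need a weighted Bernstein inequality.

\begin{lem}
\label{bern}
Fix $k,A,\tau>0$. Let $p$ be a univariate polynomial of degree at most $2r$, with $r\geq2/\tau$, such that
\[|p(t)|\leq(1+|t|/\delta)^k\exp(Ar|t|^{3/2})\qquad\mbox{for }t\in[-\tau,\tau].\]
Then $|p(\zeta)|\leq C$ for all complex $\zeta$ with $|\zeta|\leq\delta$.
\end{lem}
\begin{proof}
It is enough to bound the trigonometric polynomial $\Phi(\theta):=p(\tau\sin\theta)$ at $\theta=\theta_1+i\theta_2$ with $|\theta|\leq2\delta/\tau$. By symmetry assume $\theta_2>0$. The function $e^{2ir\theta}\Phi(\theta)$ is bounded and analytic in the upper half-plane, so
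\[\log|\Phi(\theta)|\leq2r\theta_2+\frac1\pi\int_\R\frac{\theta_2\,\log|\Phi(\theta_1+v)|}{v^2+\theta_2^2}\,dv.\]
Since $|\theta_1|\leq C\delta$, the hypothesis gives
\[\log|\Phi(\theta_1+v)|\leq C+k\log(1+|v|/\delta)+Cr\min(|v|,1)^{3/2}.\]
The first two terms contribute at most $C$, as one sees by substituting $v=\theta_2v'$ and using $\theta_2\leq C\delta$. The third contributes at most $Cr\theta_2\int\min(|v|,1)^{3/2}v^{-2}dv\leq C$.
\end{proof}

The first lower bound involves only the shape of $\K$.

\begin{thm}
\label{geom}
Let $\K$ be convex and let $k\geq3$ be odd. Suppose that some two-dimensional affine plane $\Pi$ meets the interior of $\K$, and that in affine coordinates $(t,u)$ on $\Pi$ the set $\K\cap\Pi$ coincides near the origin with $\{u\geq\varphi(t)\}$, where
\[0\leq\varphi(t)\leq M|t|^k,\qquad\mbox{and}\qquad\varphi(t)\geq c\,t^k\ \mbox{ for }t>0.\]
Then $\liminf_r r^ke_r>0$ for every representation (\ref{pb}) of $\K$ by polynomials, nondegenerate or not.
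\end{thm}
\begin{proof}
For small $s>0$, a supporting line of $\K\cap\Pi$ at $(s,\varphi(s))$ gives an affine function $T_s=u-\alpha_st+\beta_s$ that is nonnegative on $\K\cap\Pi$. Convexity of $\varphi$ gives $\varphi(s)/s\leq\alpha_s\leq\varphi(2s)/s$, so that
\[cs^{k-1}\leq\alpha_s\leq Cs^{k-1},\qquad0\leq\beta_s\leq Cs^k.\]
As $\Pi$ meets the interior of $\K$, the Hahn-Banach theorem extends $T_s$ to an affine function that is nonnegative on $\K$. Its gradient is bounded independently of $s$, because its value at a fixed interior point in $\Pi$ is. So $T_s\geq-Ce_r$ on $\K_r$, and by (\ref{dual}) we have $T_s+\varepsilon\in Q_r$ whenever $\varepsilon>Ce_r$.

Suppose that $r^ke_r\to0$ along a subsequence. Along it we can choose $\varepsilon,s>0$ with $\varepsilon/s^k\to0$ and $s/\delta\to0$, and a certificate
\[T_s+\varepsilon=\sigma_0-\sum_j\sigma_jg_j\in Q_r.\]
From now on we work in $\Pi$. Let $I$ be the set of indices $j$ for which $t^k$ divides $g_j(t,0)$. If $j\notin I$ then $g_j(t,0)=bt^i+O(t^{i+1})$ with $i<k$ and $b\neq0$. Since $g_j(t,M|t|^k)\leq0$ for small $t$ of both signs, $i$ is even and $b<0$. So $g_j(t,0)\leq0$ near $0$. Put $P:=-\sum_{j\in I}\sigma_jg_j$. Then $t^k$ divides $P(t,0)$, and on an interval around $0$ that does not depend on $r$,
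\begin{equation}
\label{line}
P(t,0)\leq\beta_s-\alpha_st+\varepsilon.
\end{equation}

We claim that $|P(\zeta,0)|\leq C\delta^k$ for complex $|\zeta|\leq\delta$. Fix a small $\tau>0$. For $t$ in a sufficiently small fixed interval around $0$, put $u_0:=M|t|^k$ and $\eta:=(\delta+|t|)^k$. For $u_0\leq u\leq\tau$ the point $(t,u)$ lies in $\K$, so
\[0\leq P(t,u)\leq T_s+\varepsilon\leq C(u+\eta).\]
Hence the polynomial $u\mapsto(P(t,u)-P(t,u_0))/(u-u_0)$ is bounded by $C$ on $[u_0+\eta,\tau]$. By (\ref{cheb}), its value at $u=0$ is at most $Ce^{Cr\sqrt\eta}$ in absolute value. Since $k\geq3$, we obtain
\[|P(t,0)|\leq C(\delta+|t|)^k\exp(Cr|t|^{3/2}),\]
and the claim follows from Lemma \ref{bern}.

By Cauchy's estimates, $P(t,0)=\gamma_rt^k+O(|t|^{k+1}/\delta)$ for $|t|\leq\delta/2$, with $|\gamma_r|\leq C$. In (\ref{line}) put $t=s\theta$, divide by $s^k$, and pass to the limit along a further subsequence. We get numbers $\alpha>0$, $\beta$ and $\gamma$ with
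\[\gamma\,\theta^k\leq\beta-\alpha\theta\qquad\mbox{for all }\theta\in\R.\]
Letting $\theta\to+\infty$ shows that $\gamma<0$. As $k$ is odd, letting $\theta\to-\infty$ gives a contradiction.
\end{proof}

Products of constraints can be added to a representation. So Theorem \ref{geom} also applies to the stronger hierarchy based on Schm\"udgen's theorem.

In that proof the linear objective varies with $r$. The next result gives lower bounds for a fixed objective.

\begin{prop}
\label{forms}
Let $p_0,p_1,p_2,p_3$ be forms of degree $k\geq2$ in $\xi\in\R^2$ with $\max(p_1,p_2,p_3)\geq p_0$. Assume that no convex combination of $p_1,p_2,p_3$ is everywhere at least $p_0$. Then the problem
\[\min\,\{u-p_0(\xi)\::\:p_i(\xi)-u\leq0,\ i=1,2,3;\ \ |\xi|^2+u^2-1\leq0\}\]
satisfies $f^*=0$ and $\liminf_rr^k(f^*-f_r)>0$.
\end{prop}
\begin{proof}
Clearly $f^*=0$. If the second claim fails, then along a subsequence there are $\varepsilon,s>0$ with $\varepsilon/s^k\to0$, $s/\delta\to0$ and
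\begin{equation}
\label{cert}
u-p_0+\varepsilon=\sigma_0+\sum_{i=1}^3\sigma_i\,(u-p_i)+\sigma_4\,(1-|\xi|^2-u^2)\in Q_r.
\end{equation}
Choose $M$ with $2|p_i(\xi)|\leq M|\xi|^2$ for $|\xi|\leq1$ and $0\leq i\leq3$, and substitute $u=M|\xi|^2+v$. For a small fixed $\tau$, the points with $\xi\in[-\tau,\tau]^2$ and $v\in[\delta^2,\tau]$ are feasible. At these points $u-p_i\geq u/2$ and $u-p_0+\varepsilon\leq5u/2$, so $0\leq\sigma_i\leq5$ for $i=1,2,3$.

In the variables $(\xi,v)$ these three polynomials have degree at most $4r$. By (\ref{cheb}) they are bounded by $C$ for $v\in[-\delta^2,\tau]$. By the inequalities of Bernstein and Markov, $|\nabla_\xi\sigma_i|\leq Cr$ and $|\partial_v\sigma_i|\leq Cr^2$ for such $v$ and $|\xi|\leq\tau/2$.

For fixed $(\eta,\theta)$, the point $(\xi,u)=(s\eta,s^k\theta)$ has $|\xi|=o(\delta)$ and $v=o(\delta^2)$. So along a further subsequence, $\sigma_i(s\eta,s^k\theta)$ tends to a number $\lambda_i\geq0$ that does not depend on $(\eta,\theta)$. Evaluate (\ref{cert}) at this point, drop the first and last terms on the right, and divide by $s^k$. In the limit,
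\[\theta-p_0(\eta)\geq\sum_{i=1}^3\lambda_i\,(\theta-p_i(\eta))\qquad\mbox{for all }(\eta,\theta).\]
Thus $\sum_i\lambda_i=1$ and $\sum_i\lambda_ip_i\geq p_0$, a contradiction.
\end{proof}

\begin{ex}
{\rm
Let $l_i(\xi):=\langle\ba_i,\xi\rangle$, where $\ba_1,\ba_2,\ba_3\in\R^2$ are unit vectors with sum zero. In (i)--(iii) we apply Proposition \ref{forms}. In these three cases Slater's condition, (\ref{nondeg}) and the Archimedean condition clearly hold.

(i) {\it The exponent $3$ is optimal.} Take $p_i=l_i^3$ and $p_0=0$. The function $\max_il_i$ is convex and nonnegative, so its cube is convex, and so is $\K$. A nonnegative cubic form vanishes identically, while the $l_i^3$ are linearly independent. So Proposition \ref{forms} applies. Together with Theorem \ref{main}, it shows that $f^*-f_r$ has exact order $r^{-3}$ for the linear objective $f=u$.

(ii) {\it Convexity of $f$ is needed.} Take $p_i=l_i^2$ and $p_0=\frac34|\xi|^2$. Every $\xi\neq0$ is within $30^\circ$ of one of the lines $\R\ba_i$, so $\max_ip_i\geq p_0$. A convex combination of the $p_i$ has trace $1$, whereas $p_0$ has trace $3/2$. All constraints are convex, yet $f^*-f_r\geq c\,r^{-2}$.

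(iii) {\it Convexity of $\K$ is needed.} Take $p_i=l_i^2-\frac34|\xi|^2$ and $p_0=0$. The objective is linear, and again $f^*-f_r\geq c\,r^{-2}$.

(iv) {\it Nondegeneracy is needed.} Let $f=x$, and represent $\K=[-1,1]$ by $(x^2-1)^3\leq0$. This representation is Archimedean, and Stengle \cite{stengle} proved that $1-x^2+\varepsilon\in Q_r$ forces $\varepsilon\geq c\,r^{-2}$. If $a+x\in Q_r$, then $a-x\in Q_r$ by symmetry, and
\[2a(a^2-x^2)=(a+x)^2(a-x)+(a-x)^2(a+x)\in Q_{r+1}.\]
Hence $a^2-1\geq c\,r^{-2}$, and so $f^*-f_r\geq c\,r^{-2}$.
}
\end{ex}

It remains to treat the exponent $4$. Blekherman \cite{blek} showed that there are convex quartic forms that are not SOS, and Saunderson \cite{saund} gave an explicit one.

\begin{prop}
\label{four}
Let $f$ be a convex quartic form that is not SOS, and let $\K=\{|\bx|^2-1\leq0\}$. Then $f^*-f_r$ has exact order $r^{-4}$.
\end{prop}
\begin{proof}
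Here $f^*=0$, and the upper bound is Theorem \ref{main}(b). If the lower bound fails, then along a subsequence $f+\varepsilon=\sigma_0+\sigma_1(1-|\bx|^2)\in Q_r$, where $\varepsilon/s^4\to0$ and $s/\delta\to0$. Write $\sigma_0+\sigma_1=|V|^2$, with $V$ a vector of polynomials of degree at most $r$. Then
\[(1-|\bx|^2)\,|V|^2\leq f+\varepsilon\leq|V|^2.\]
So $s^{-4}|V(s\eta)|^2\to f(\eta)$ for every $\eta$, and $|V(\bx)|\leq C(\delta+|\bx|)^2$ for $|\bx|\leq1/2$.

Apply Lemma \ref{bern} to $t\mapsto c\,\delta^{-2}\langle\mathbf{e},V(t\bv)\rangle$, for arbitrary unit vectors $\mathbf{e}$ and $\bv$. By Cauchy's estimates, the homogeneous part of $V$ of degree $i$ has length at most $C\delta^{2-i}$ on the unit sphere. If $\widehat V$ is the part of $V$ of degree at most $2$, it follows that
\[|V(s\eta)-\widehat V(s\eta)|=O(s^3/\delta)=o(s^2).\]
Therefore $f$ is the pointwise limit of the SOS polynomials $s^{-4}|\widehat V(s\eta)|^2$ of degree at most $4$. The cone of these polynomials is closed, so $f$ is SOS, a contradiction.
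\end{proof}

\section{Planar sets}

Let $\K\subset\R^2$ be a convex body, and let $\by\in\partial\K$ be a point with a unique supporting line. In orthonormal coordinates centered at $\by$, the set $\K$ is locally $\{u\geq\varphi_\K(t)\}$ with $\varphi_\K(0)=\varphi_\K'(0)=0$. For odd $k\geq3$, call $\by$ a {\it hidden inflection of order $k$} if, for one of the two orientations of the $t$-axis, $\varphi_\K(t)/t^k$ has a finite positive limit as $t\downarrow0$. Let $\kappa(\K)$ be the least order of a hidden inflection, and $\kappa(\K)=\infty$ if there is none. No representation enters this definition.

\begin{thm}
\label{plane}
Let $n=2$, let Assumption \ref{ass} hold, and let $\kappa:=\kappa(\K)$. If $\kappa<\infty$ then
\[c\,r^{-\kappa}\leq e_r\leq C\,r^{-\kappa}\qquad\mbox{for all large }r,\]
and the lower bound holds for every other polynomial representation of $\K$ as well. If $\kappa=\infty$ then $e_r=O(r^{-k})$ for every $k$.
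\end{thm}
\begin{proof}
At a point with a unique supporting line, all active gradients point in the same direction. So $\varphi_\K$ is the maximum of the finitely many analytic functions whose graphs are the active curves $\{g_j=0\}$. On each side of $0$, near $0$, it equals one of them.

{\it Lower bound.} Take a hidden inflection of order $\kappa$, and let $\widetilde\varphi\leq\varphi_\K$ be the analytic function that equals $\varphi_\K$ for small $t<0$. Suppose that $\widetilde\varphi$ vanishes to order $i<\kappa$ at $0$. If $i$ is odd, this contradicts the minimality of $\kappa$. If $i$ is even, then $\widetilde\varphi>\varphi_\K$ for small $t>0$, which is impossible. So $\varphi_\K=O(|t|^\kappa)$ on both sides, and Theorem \ref{geom} applies.

{\it Upper bound.} Fix an integer $k$ with $3\leq k\leq\kappa$, an even integer $k'>k$, and $q\geq2k'+\max_j\deg g_j$. By Lemma \ref{mean} and compactness, it is enough to prove (\ref{hk}) for $\by\in\Gamma_j$ close to a given $\by_0\in\Gamma_j$. Use the coordinates $(t,u)$ of (\ref{graph}) at $\by_0$, and write $\by=(s,\varphi(s))$. Up to a bounded positive factor, $-\langle\nabla g_j(\by),\bx-\by\rangle$ equals
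\begin{equation}
\label{tangent}
T:=u-\varphi(s)-\varphi'(s)(t-s)=D(t)-w^2g_j,
\end{equation}
where
\[D(t):=(t-s)^2\int_0^1(1-\theta)\,\varphi''\big((1-\theta)s+\theta t\big)\,d\theta.\]
We must show that $\ell(T)\geq-C\rho^k$, where $\rho:=\rho(\ell,\by)$. A hat will denote the Taylor polynomial of degree less than $k'$ at $\by$.

Since $\varphi''\geq0$ along $\Gamma_j$ and $\by_0$ lies in the closure of $S_j$, there are two possibilities. The first is that $\varphi''\geq0$ near $0$. In the second, after reversing $t$ if necessary, $\varphi$ vanishes at $0$ to an odd order $i\geq3$ with positive leading coefficient. Then $s\geq0$, and $S_j$ accumulates at $\by_0$ from the side $t>0$.

{\it Case 1: $\varphi''\geq0$ near $0$, or all active gradients at $\by_0$ are parallel.} We claim that $D(t)\geq-C|t-s|^k$ for $t$ near $0$. This is clear if $\varphi''\geq0$. Otherwise $\K$ has a unique supporting line at $\by_0$, and $\varphi_\K=\varphi$ for small $t>0$ by analyticity. So $\by_0$ is a hidden inflection of order $i\geq\kappa\geq k$. Between $t$ and $s\geq0$ we have $\varphi''\geq-C|t-s|^{i-2}$, and the claim follows.

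For $C$ large, $\widehat D+C|t-s|^k+C(t-s)^{k'}$ is then nonnegative on all of $\R$. Indeed, near $s$ this follows from Taylor's formula, and away from $s$ the last term dominates. For $\lambda>0$ we have $|t-s|^k\leq\lambda^k+\lambda^{k-k'}(t-s)^{k'}$, and nonnegative univariate polynomials are SOS. Applying $\ell$ and letting $\lambda\downarrow\rho$ gives $\ell(\widehat D)\geq-C\rho^k$. By (\ref{tangent}), the polynomial $T-\widehat D+\widehat w^2g_j$ vanishes to order $k'$ at $\by$ and has bounded coefficients. So $\ell(T)\geq-C\rho^k$ by (\ref{rem}).

{\it Case 2: $\varphi$ has odd order, and some $g_l$ active at $\by_0$ has a gradient that is not parallel to $\nabla g_j(\by_0)$.} The function $G(t):=-g_l(t,\varphi(t))$ has a simple zero at $0$ and is nonnegative along $\Gamma_j$. So $G(t)=t\,G_1(t)$ with $G_1>0$. Also $g_l+G=b\,g_j$ for an analytic function $b$, because the left-hand side vanishes on the curve $g_j=0$.

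Write $\varphi''(v)=v\,h(v)$ with $h\geq0$ analytic. Inserting this in the integral gives
\[D=(t-s)^2(sA_0+tA_1),\]
with $A_0,A_1\geq0$ analytic in $(t,s)$. Put $D_0:=s(t-s)^2A_0$ and $D_1:=(t-s)^2A_1/G_1$. Both are nonnegative, and $D=D_0+D_1G$. Hence
\[T=D_0-D_1\,g_l-(w^2-bD_1)\,g_j.\]
Near $\by_0$ we have $w^2-bD_1=w_1^2$ with $w_1>0$ analytic. As in Case 1, the polynomials $\widehat D_0+C(t-s)^{k'}$ and $\widehat D_1+C(t-s)^{k'}$ are SOS. Substitute them for $D_0$ and $D_1$, and substitute $\widehat w_1$ for $w_1$. The result is an element of $Q_q$ that differs from $T$ by a polynomial with bounded coefficients vanishing to order $k'$ at $\by$. By (\ref{rem}), $\ell(T)\geq-C\rho^{k'}\geq-C\rho^k$.
\end{proof}

\begin{ex}
{\rm
The set $\{t^3\leq u,\ 0\leq u,\ t^2+u^2\leq1\}$ is a variant of the example of \cite{nps}, with a non-exposed extreme point at the origin. It has $\kappa=3$, so $e_r$ has exact order $r^{-3}$. For odd $k\geq3$, the set
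\[\{t^k\leq u,\ -t^k\leq u,\ t^2+u^2\leq1\}\]
is strictly convex and has $\kappa=k$. Thus every odd exponent $k\geq3$ occurs. For all these sets, no change of polynomial representation improves the order of $e_r$.
}
\end{ex}

So in the plane the exponent of the hierarchy, like the set of KKT points, is the same for all representations that satisfy Assumption \ref{ass}. For $n\geq3$ we have determined the worst-case exponents only. Is the exponent of $e_r$ still an invariant of $\K$ in higher dimension, and can it be read from the boundary?

\end{document}
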